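\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Adm}{\mathrm{Adm}}
\newcommand{\IA}{\mathrm{IA}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sbb}{\mathsf{b}}
\newcommand{\scc}{\mathsf{c}}
\newcommand{\sx}{\mathsf{x}}
\newcommand{\sy}{\mathsf{y}}
\newcommand{\sz}{\mathsf{z}}

\title{A Learning Characterization of Iterated Admissibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Halpern and Pass characterize iterated admissibility using standard
probability and a hierarchy of ``all I know'' conditions, one for each
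round of deletion. We show that a single quantitative condition of this
kind generates all the rounds when a finite game is played repeatedly.
Myopic players observe one another's strategies. All that is known about
them in a given period is that each best responds to a belief whose
log-odds are within a common random radius $R$ of those of fictitious
play. Let $\Pr(R\ge r)=e^{-g(r)}$, with $g$ concave, unbounded, and
sublinear. We prove that the strategies with positive long-run frequency
are almost surely \emph{exactly} the iteratively admissible ones, in
every finite game, if and only if $g(r)=O(\sqrt r)$. In that case the
frequency of a strategy reveals the round in which it is deleted, and the
players' ordinary posteriors become lexicographic in the limit. We then
let each player perturb the logarithms of his weights by independent
noise. Long-tailed noise, such as Cauchy noise, gives exactly the
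iteratively admissible outcomes for generic utilities on any finite game
form or game tree. This fails for every positive noise density with an
exponential moment.
\end{abstract}

\section{Introduction}

A strategy is \emph{admissible} if no mixed strategy weakly dominates it.
Deleting all inadmissible strategies, and repeating until nothing
changes, gives \emph{iterated admissibility}. The procedure uses only the
normal form, yet it delivers the backward induction outcome in generic
games of perfect information and many of the standard conclusions of
forward induction.

It is hard to say what beliefs justify the procedure. The first round
rests on the premise that anything might be played, and the second on the
premise that the strategies just deleted will not be \cite{Sam92}.
Brandenburger, Friedenberg, and Keisler \cite{BFK}, building on Stahl
\cite{Stahl}, reconcile the two premises with lexicographic beliefs, under
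which strategies deleted early are infinitely less likely than those
deleted late; see also \cite{CD}. Halpern and Pass \cite{HP09} work with
standard probability instead. Their level-$(k+1)$ player knows that the
others are of level $k$, and this is \emph{all} he knows: whatever is
consistent with it gets positive probability. In later work \cite{HP19}
they give the player an ordered list of such hypotheses to fall back on.
Each of these accounts has one level of assumptions for each round of
deletion. They leave open whether players who do not already reason in
levels would ever come to hold such beliefs.

For strict dominance, the corresponding question has a good answer:
adaptive learners eventually abandon iteratively dominated strategies
\cite{MR}. For weak dominance the record is much less encouraging. Weakly
dominated strategies can survive evolutionary selection \cite{Sam93}.
Small doubts about payoffs justify only one round of weak dominance
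followed by iterated strict dominance \cite{DF}, and this weaker procedure
is also what Laraki and Mertikopoulos \cite{LM} obtain from higher-order
dynamics started at rest. Clark, Fudenberg, and He \cite{CFH} obtain a
refinement of it for Bayesian learners who observe strategies, but find
that their model does not imply iterated weak dominance. Bernerg{\aa}rd
and Mohlin \cite{BM} obtain selection against iteratively weakly dominated
strategies under conditions on the game.

Here we characterize iterated admissibility by learning, and determine
exactly when the characterization holds. As in fictitious play
\cite{Brown}, each player starts with positive weights on the others'
strategy profiles and adds what he observes. In each period a radius $R$,
common to the players, is drawn from a fixed distribution. All that is
known about play is that each player best responds to some belief whose
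log-odds are within $R$ of those given by his weights. In particular,
every profile consistent with this description has probability bounded
away from zero. No one trembles, no parameter is sent to zero, and no one
needs to know another player's payoffs.

Write $\Pr(R\ge r)=e^{-g(r)}$, where $g$ is concave, unbounded, and
sublinear. Our main result, Theorem~\ref{thm:main}, says that if
$g(r)=O(\sqrt r)$, then in every finite game, from any positive initial
weights, almost surely every iteratively admissible strategy keeps a
positive frequency and every other strategy has frequency tending to
zero. It also gives the rates. For example, if $\Pr(R\ge r)=1/(1+r)$, then
strategies deleted in round $1$ are never played, and those deleted in
rounds $2,3,4,\ldots$ have frequencies at time $t$ of exact order
\[
\frac1{\log t},\qquad \frac1{\log\log t},\qquad
\frac1{\log\log\log t},\qquad\ldots
\]
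So at each date the players consider everything possible, while in the
limit they hold the lexicographic ordering that the epistemic literature
postulates. The square-root condition is also necessary. One $4\times4$
game defeats every $g$ in our class that violates it.

Halpern and Pass also study \emph{strong admissibility}, where a player
must consider possible all the beliefs that others might hold. This
suggests a second model, in which beliefs are drawn directly. Each player
adds independent noise to the logarithms of his weights and best responds,
so there is no common radius. If the noise is long-tailed, then for generic
utilities on any finite game form or game tree, the outcomes that keep a
positive frequency are almost surely exactly the iteratively admissible
ones (Theorem~\ref{thm:generic}). Again there is a sharp threshold. For
noise densities proportional to $e^{-|x|^\alpha}$, this conclusion holds
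if and only if $\alpha<1$.

Several ingredients are borrowed. The reading of ``all I know'' is that of
\cite{HP09}. Hurkens \cite{Hurkens} studies learners who may choose any
best response to a belief compatible with recent history. Sets of beliefs
defined by bounds on odds go back to DeRobertis and Hartigan \cite{DH}.
Random beliefs appear in the equilibrium concept of Friedman and Mezzetti
\cite{FM}, whereas the usual stochastic fictitious play \cite{FK} perturbs
payoffs.

Throughout, players are myopic, may hold correlated beliefs, and observe
the others' full strategies. The results concern which frequencies vanish.
We do not claim that the other frequencies converge, and, as the rates
above show, the later rounds take effect very slowly.

\section{Learning Iterated Deletion}\label{sec:main}

Fix a finite game with $n\ge2$ players, disjoint strategy sets $\Sigma_i$,
and utilities $u_i$. Let $\Sigma=\prod_i\Sigma_i$. A \emph{belief} of
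player $i$ is a probability on $\Sigma_{-i}$. We identify a nonzero vector
of nonnegative weights with the belief obtained by normalizing it. A
\emph{restriction} is a nonempty product set
$B=\prod_iB_i\subseteq\Sigma$.

\begin{definition}
A mixed strategy $\lambda$ \emph{very weakly dominates} $\sigma_i$ on
$B_{-i}$ if $u_i(\lambda,a)\ge u_i(\sigma_i,a)$ for all $a\in B_{-i}$. It
\emph{weakly dominates} $\sigma_i$ there if, in addition, some inequality
is strict. A strategy in $B_i$ is \emph{admissible in $B$} if no mixture
on $B_i$ weakly dominates it on $B_{-i}$. Let $\Adm(B)$ be the restriction
formed by these strategies, and let $\IA(B)=\bigcap_k\Adm^k(B)$. Put
$X^k=\Adm^k(\Sigma)$ and $X^\infty=\IA(\Sigma)$. The strategies in
$X_i^\infty$ are \emph{iteratively admissible}.

The \emph{rank} $\rk(\sigma_i)$ is $k$ if
$\sigma_i\in X_i^{k-1}\setminus X_i^k$, and is $\infty$ if
$\sigma_i\in X_i^\infty$. The rank of a profile in $\Sigma$ or
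$\Sigma_{-i}$ is the least rank of its components.
\end{definition}

\begin{proposition}[Pearce \cite{Pearce}]\label{pro:pearce}
A strategy in $B_i$ is admissible in $B$ if and only if it is optimal
within $B_i$ against some belief whose support is exactly $B_{-i}$.
\end{proposition}

We use two further standard facts.
\begin{itemize}
\item[(F1)] Every strategy in $B_i$ is very weakly dominated on $B_{-i}$
by a mixture of strategies admissible in $B$.
\item[(F2)] Every strategy in $X_i^{k+1}$ is a best response, within all
of $\Sigma_i$, to a belief with support exactly $X_{-i}^k$.
\end{itemize}
For (F1), among the mixtures on $B_i$ that very weakly dominate the
strategy, take one that maximizes the sum of payoffs over $B_{-i}$. Its
support cannot contain a weakly dominated strategy. By (F1) and induction,
every strategy in $\Sigma_i$ is very weakly dominated on $X^k_{-i}$ by a
mixture on $X_i^k$. Hence (F2) follows from
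Proposition~\ref{pro:pearce}.

The game is played in periods $1,2,\ldots$, and $\F_t$ denotes the history
through period $t$. We write $N_t(\cdot)$ for the number of times that a
strategy or profile has occurred by then. It \emph{persists} if
$\liminf_tN_t/t>0$, and \emph{vanishes} if $N_t/t\to0$. Player $i$ has
arbitrary positive initial weights $w_{i,0}$ on $\Sigma_{-i}$, and his
weights at time $t$ are
\[
w_{i,t}(a)=w_{i,0}(a)+N_t(a).
\]
Once normalized, these are the predictive probabilities of a Bayesian with
a Dirichlet prior.

For positive vectors on the same finite set, let
\[
H(\mu,w)=\max_{a,b}\log\frac{\mu(a)/\mu(b)}{w(a)/w(b)},
\qquad
\rho(\mu,w)=\max_a\left|\log\frac{\mu(a)}{w(a)}\right|.
\]
Thus $H$, Hilbert's projective metric, is the largest discrepancy in
log-odds. It satisfies the triangle inequality and $H\le2\rho$. It also
bounds the discrepancy in the log-odds of any two nonempty events. Define
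\[
d_i(\sigma_i,w)=\inf\{H(\mu,w):\mu\text{ has full support and $\sigma_i$
is a best response to }\mu\}.
\]
This is infinite exactly when $\sigma_i$ has rank $1$. Otherwise the
infimum is attained, since closed $H$-balls of beliefs are compact.

\begin{definition}\label{def:open}
A \emph{tail function} is a continuous, concave, nondecreasing, unbounded
function $g$ on $[0,\infty)$ with $g(0)=0$ and $g(r)=o(r)$ as
$r\to\infty$. We set $g(\infty)=\infty$. A process of play is
\emph{open-minded with tail $g$} if there are random variables
$R_1,R_2,\ldots$ and a constant $c>0$ such that, for all $t\ge0$,
\begin{itemize}
\item $\Pr(R_{t+1}\ge r\mid\F_t)=e^{-g(r)}$ for all $r\ge0$; and
\item given $\F_t$ and $R_{t+1}$, the profile played in period $t+1$ lies
in the set
\[
\{\sigma\in\Sigma:d_i(\sigma_i,w_{i,t})\le R_{t+1}\text{ for all }i\}
\]
with probability $1$, and equals each member of this set with probability
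at least $c$.
\end{itemize}
\end{definition}

For instance, each player may choose uniformly among the strategies that
are best responses to some belief within distance $R_{t+1}$ of his
weights. The second clause is the ``all I know'' condition of \cite{HP09}
for the language of strategy profiles, with positivity made uniform. It is
applied to one fixed hypothesis: the players are rational, and their
beliefs are within $R_{t+1}$ of their weights.

We write $f_t\lesssim h_t$ if $f_t\le Ch_t$ for all $t$, and
$f_t\asymp h_t$ if also $h_t\lesssim f_t$. Constants here and in $O(1)$
never depend on $t$. They may depend on the game and the process and, in
almost-sure statements, on the sample path. Finally, let
\[
L_1=\log t,\qquad L_{k+1}=g(L_k),\qquad L_\infty=0.
\]
For each finite $k$ we have $L_k\to\infty$ and $L_{k+1}=o(L_k)$.

\begin{theorem}\label{thm:main}
For a tail function $g$, the following are equivalent:
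\begin{itemize}
\item[(a)] $g(r)=O(\sqrt r)$ as $r\to\infty$;
\item[(b)] for every finite game and every open-minded process with tail
$g$, almost surely
\[
\frac{1+N_t(\sigma)}t\asymp e^{-L_{\rk(\sigma)}}
\quad\text{for all }\sigma\in\Sigma;
\]
\item[(c)] for every finite game and every open-minded process with tail
$g$, almost surely all iteratively admissible strategies persist and all
other strategies vanish.
\end{itemize}
\end{theorem}

\begin{proof}
We need two lemmas. The first says that a process that responds weakly to
large changes in log-frequencies stays within a bounded factor of any
approximate steady state. The second computes how far a lexicographically
ordered belief must be moved to justify a given strategy.

Let $A$ be a finite set. Call a map $G:(0,\infty)^A\to[0,1]^A$
\emph{tempered} if it is unchanged when its argument is multiplied by a
positive scalar and, for some $C\ge1$,
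\begin{equation}\label{eq:tempered}
G_a(q)\le Ce^{\rho(q,q')/2}G_a(q')\quad\text{for all }a,q,q'.
\end{equation}
Call a sequence $(q^t)_{t\ge1}$ of positive vectors \emph{steady} if
$q^t_a\asymp1/t+G_a(q^t)$ for all $a$.

\begin{lemma}\label{lem:track}
Let $G$ be tempered. For $a\in A$, let $E_t(a)\in\F_t$ be events, and let
$N_t(a)$ count those that occur among $E_1(a),\ldots,E_t(a)$. Suppose that
$\Pr(E_{t+1}(a)\mid\F_t)\asymp G_a(1+N_t)$. If $(q^t)$ is steady, then
almost surely $1+N_t(a)\asymp tq^t_a$ for all $a$. Moreover, almost surely
the sequence $(1+N_t)/t$ is itself steady.
\end{lemma}

\begin{proof}
Let $(q^t)$ be steady, let $s\le t$, and put $r=\rho(q^s,q^t)$. Comparing
$1/s+G_a(q^s)$ with $1/t+G_a(q^t)$ term by term gives
\[
r\le\max\{\log(t/s),\,r/2\}+O(1),
\]
so $r\le\log(t/s)+O(1)$, uniformly in $s$ and $t$. By
(\ref{eq:tempered}),
\[
(s/t)^{1/2}G_a(q^t)\lesssim G_a(q^s)\lesssim(t/s)^{1/2}G_a(q^t).
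\]
Summing over $s\le t$, and using $G_a\le1$ to drop the last term, we get
\begin{equation}\label{eq:det}
tq^t_a\asymp1+tG_a(q^t)\asymp1+\sum_{s=1}^{t-1}G_a(q^s).
\end{equation}

L\'evy's extension of the Borel--Cantelli lemmas
\cite[Theorem 12.15]{Williams} compares the number of adapted events that
have occurred with the sum of their conditional probabilities. Almost
surely, if the sum converges then the number is bounded, and if the sum
diverges then their ratio tends to $1$. So almost surely
\begin{equation}\label{eq:rand}
1+N_t(a)\asymp1+\sum_{s=1}^{t-1}G_a(1+N_s).
\end{equation}
Fix such a path, and put $D_t=\rho(1+N_t,tq^t)$. The $s$th terms of the
sums in (\ref{eq:det}) and (\ref{eq:rand}) agree up to a factor
$Ce^{D_s/2}$. Hence there is a finite $C'$ with
\[
D_t\le C'+\tfrac12\max_{s<t}D_s
\]
for all $t$, the empty maximum being $0$. By induction $D_t\le2C'$, which
is the first claim.

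Given (\ref{eq:tempered}), the second claim follows from the first as soon
as some steady sequence exists. Fix $t$ and let $T(q)=1/t+G(q)$. Then
$\rho(Tq,Tq')\le\log C+\rho(q,q')/2$. So, for any $q$ and all large $m$,
we have $\rho(T^mq,T^{m+1}q)\le2\log C+1$. This bound does not depend on
$t$, and we may take $q^t=T^mq$.
\end{proof}

\begin{lemma}\label{lem:dist}
Suppose that $w^t(a)\asymp e^{-L_{\rk(a)}}$ for all $a\in\Sigma_{-i}$. If
$\sigma_i$ has rank $\infty$, then $d_i(\sigma_i,w^t)=O(1)$. If it has
finite rank $k\ge2$, then
\[
L_{k-1}-L_k-O(1)\le d_i(\sigma_i,w^t)\le L_{k-1}+O(1).
\]
\end{lemma}

\begin{proof}
Choose $K$ with $X^K=X^\infty$. We may assume that $t$ is so large that
$L_1\ge\cdots\ge L_K$. Whenever $\sigma_i\in X_i^{h+1}$, use (F2) to fix a
belief $\mu_h$ with support $X^h_{-i}$ to which $\sigma_i$ is a best
response. Then $\sigma_i$ is a best response to every positive combination
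of these beliefs.

If $\sigma_i$ has rank $\infty$, take
$\mu=\mu_K+\sum_{h<K}e^{-L_{h+1}}\mu_h$. A profile $a$ lies in the support
of $\mu_h$ exactly when $h<\rk(a)$. So $\mu(a)\asymp w^t(a)$ for all $a$,
and $H(\mu,w^t)=O(1)$.

If $\sigma_i$ has finite rank $k\ge2$, take
$\mu=\sum_{h\le k-2}e^{-L_{h+1}}\mu_h$. Then
$\mu(a)\asymp e^{-L_{\min\{\rk(a),k-1\}}}$, so
$e^{-L_{k-1}}\lesssim\mu(a)/w^t(a)\lesssim1$. This gives the upper bound.

For the lower bound, fix a mixture that weakly dominates $\sigma_i$ on
$X^{k-1}_{-i}$ and is strictly better at $a\in X^{k-1}_{-i}$. If
$\sigma_i$ is a best response to a full-support belief $\mu$, its loss at
$a$ must be made up outside $X^{k-1}_{-i}$. Hence
$\mu(b)\ge\gamma\mu(a)$ for some $b\notin X^{k-1}_{-i}$, where $\gamma>0$
depends only on the game. Since $w^t(a)\gtrsim e^{-L_k}$ and
$w^t(b)\lesssim e^{-L_{k-1}}$, we get
$H(\mu,w^t)\ge L_{k-1}-L_k-O(1)$.
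\end{proof}

We return to the theorem. For a positive vector $q$ on $\Sigma$, write
$q_{-i}$ for its marginal on $\Sigma_{-i}$, and put
\[
G_\sigma(q)=\exp\Bigl(-\max_ig\bigl(d_i(\sigma_i,q_{-i})\bigr)\Bigr).
\]
Taking marginals does not increase $\rho$. So replacing $q$ by $q'$
changes each finite $d_i$ by at most $2\rho(q,q')$. Since $g$ is
subadditive and $g(2r)\le r/2+O(1)$, the map $G$ is tempered. The weights
$w_{i,t}$ are within a bounded factor of the marginals of $1+N_t$. By
Definition~\ref{def:open}, the conditional probability that $\sigma$ is
played in period $t+1$ is therefore $\asymp G_\sigma(1+N_t)$. Thus
Lemma~\ref{lem:track} applies, for every tail function $g$.

To prove that (a) implies (b), it now suffices to show that
$q^t(\sigma)=e^{-L_{\rk(\sigma)}}$ is steady. Since $X^\infty_i$ is
nonempty, the marginal $q^t_{-i}$ satisfies the hypothesis of
Lemma~\ref{lem:dist}. Let $\sigma_i$ have finite rank $k\ge2$, and write
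$d=d_i(\sigma_i,q^t_{-i})$. Subadditivity gives $g(d)\le L_k+O(1)$.
Concavity gives $g(L-x)\ge(1-x/L)g(L)$ for $0\le x\le L$. So, for large
$t$,
\[
g(d)\ge L_k-\frac{L_k\,(L_k+O(1))}{L_{k-1}}\ge L_k-O(1),
\]
where the last step uses $L_k^2=O(L_{k-1})$, which follows from (a). Thus
$g(d_i(\sigma_i,q^t_{-i}))=L_{\rk(\sigma_i)}+O(1)$. By
Lemma~\ref{lem:dist}, the same is true at rank $\infty$. It follows that
$G_\sigma(q^t)\asymp q^t(\sigma)\gtrsim1/t$ if $\rk(\sigma)\ge2$. If
$\rk(\sigma)=1$, then $G_\sigma(q^t)=0$ and $q^t(\sigma)=1/t$. So $(q^t)$
is steady.

That (b) implies (c) follows by summing over the profiles that contain a
given strategy.

Finally, we show that (c) implies (a). For $s\in\Sigma_i$, write
$d(s)=d_i(s,w_{i,t})$ and $\ell(s)=\log\bigl(t/(1+N_t(s))\bigr)$, and let
$L=\log t$. Every player has a strategy at distance $0$. So if we sum the
steadiness relation for $(1+N_t)/t$ over the profiles containing $s$, we
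get, almost surely,
\begin{equation}\label{eq:ell}
\ell(s)=\min\{L,g(d(s))\}+O(1).
\end{equation}
Consider any open-minded process with tail $g$ in the following game.
\[
\begin{array}{c|cccc}
 &\sx&\sy&\sy'&\sz\\ \hline
\sa &1,1&0,0&1,1&0,0\\
\sa'&1,2&1,0&0,2&0,0\\
\sbb&0,1&0,0&0,0&1,0\\
\scc&0,0&0,2&0,1&0,0
\end{array}
\]
Round $1$ deletes $\scc$ and $\sz$. Each other strategy is the unique best
response to some belief (for $\sy'$, take $0.6\,\sa+0.4\,\scc$). Round $2$
deletes $\sbb$, $\sy$, and $\sy'$, leaving
$X^\infty=\{\sa,\sa'\}\times\{\sx\}$.

All weights lie between a positive constant and $t+O(1)$, so every
admissible $s$ has $d(s)\le L+O(1)$. The strategy $\sbb$ is a best
response only if $\mu(\sz)\ge\max\{\mu(\sx),\mu(\sy),\mu(\sy')\}$, and
$\sy$ is a best response only if
$2\mu(\scc)\ge\max\{\mu(\sa),\mu(\sa'),\mu(\sbb)\}$. Since $\scc$ and
$\sz$ are never played, $d(\sbb)$ and $d(\sy)$ are both $L+O(1)$. By
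(\ref{eq:ell}), $\ell(\sbb)$ and $\ell(\sy)$ are both $g(L)+O(1)$. In
particular, $\sbb$ vanishes.

For large $t$, we can therefore make $\sy'$ a best response by raising the
weight of $\scc$ to that of $\sbb$. Hence $d(\sy')\le L-g(L)+O(1)$, and
$\ell(\sy')\le g(L-g(L))+O(1)$. Now $\sa'$ is a best response only if
$\mu(\sy)\ge\mu(\sy')$. Writing $g'$ for the right derivative and using
concavity, we obtain
\begin{equation}\label{eq:gap}
\begin{split}
d(\sa')&\ge\ell(\sy)-\ell(\sy')-O(1)\\
&\ge g(L)-g(L-g(L))-O(1)\;\ge\;g(L)g'(L)-O(1).
\end{split}
\end{equation}
If (c) holds, then $\sa'$ persists. By (\ref{eq:ell}), $d(\sa')$ is then
bounded, and hence so is $g(\log t)g'(\log t)$ for large $t$. For
$\log t\le r\le\log(t+1)$ and $t\ge2$, we have $g'(r)\le g'(\log t)$ and
$g(r)\le2g(\log t)$. So $g(r)g'(r)$ is bounded for large $r$. Integrating
gives $g(r)^2=O(r)$.
\end{proof}

Part (b) also describes what the players come to believe.

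\begin{corollary}\label{cor:lex}
In an open-minded process with tail $g(r)=O(\sqrt r)$, almost surely the
following holds for all $i$ and all $a,b\in\Sigma_{-i}$. The odds
$w_{i,t}(b)/w_{i,t}(a)$ tend to $0$ if $\rk(b)<\rk(a)$, and stay bounded
away from $0$ and $\infty$ if $\rk(b)=\rk(a)$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}(b), $w_{i,t}(a)\asymp te^{-L_{\rk(a)}}$.
\end{proof}

Under the usual correspondence between sequences of probabilities and
lexicographic beliefs \cite{BBD}, this says that one profile becomes
infinitely more likely than another exactly when it survives more rounds.
The second half of the corollary explains the threshold. Strategies
deleted in the same round must remain comparably likely, although the
distances needed to justify them differ: $\sy$ needs $L$, while $\sy'$
needs only $L-g(L)$. The square-root condition says that $g$ barely
notices this difference.

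With two players the radius need not be common. Suppose only that each
strategy $s\in\Sigma_i$ is played with conditional probability
$\asymp e^{-g(d_i(s,w_{i,t}))}$, as happens if each player draws his own
radius. Apply Lemma~\ref{lem:track} with $A=\Sigma_1\cup\Sigma_2$. Under
(a), the same calculation shows that $q^t(s)=e^{-L_{\rk(s)}}$ is steady,
so the conclusions of (c) and Corollary~\ref{cor:lex} still hold.

Beyond the threshold, play can even settle on a strategy that is not
iteratively admissible.

\begin{proposition}
Let $g(r)=r^\alpha$ with $1/2<\alpha<1$. There is a finite game in which
some player has a unique iteratively admissible strategy, and this
strategy almost surely vanishes in every open-minded process with tail
$g$.
\end{proposition}

\begin{proof}
Choose $k$ with $\alpha^{k-1}<\alpha(2\alpha-1)$. Add $k+1$ players to the
$4\times4$ game, without changing the payoffs of the original two. For
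$j\le k$, the $j$th new player chooses between a safe strategy, which pays
$1/2$, and a strategy $s_j$. The strategy $s_1$ pays $0$. For $j>1$, $s_j$
pays $1$ if $s_{j-1}$ is played and $0$ otherwise. The last player bets
either on $\sa'$ or on $s_k$, and receives $1$ if that strategy is played
and $0$ otherwise. Since $s_j$ has rank $j$ and $\sa'$ has rank $\infty$,
his only iteratively admissible strategy is to bet on $\sa'$.

The derivation of (\ref{eq:gap}) is unchanged if we treat the strategies
of the original players as events. With (\ref{eq:ell}), it gives
$\ell(\sa')\gtrsim L^{\alpha(2\alpha-1)}$ for large $t$. By scaling up the
weights of the profiles containing $s_{j-1}$, we see that
$d(s_j)\le\ell(s_{j-1})+O(1)$. Hence, by induction,
$\ell(s_k)\le L^{\alpha^{k-1}}+O(1)$. The bet on $\sa'$ is a best response
only if $\mu(\sa')\ge\mu(s_k)$. Its distance is therefore at least
$\ell(\sa')-\ell(s_k)-O(1)$, which tends to infinity. By (\ref{eq:ell}),
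it vanishes.
\end{proof}

\section{Random Beliefs}\label{sec:noise}

An open-minded process requires every justifiable \emph{strategy} to be
possible. We now make every full-support \emph{belief} possible instead,
by a rule that refers neither to payoffs nor to any common signal.

\begin{definition}
Let $\varphi$ be a probability density on the real line. In \emph{noisy
play with density $\varphi$}, player $i$ in period $t+1$ best responds to
the weights $w_{i,t}(a)e^{\xi(a)}$, $a\in\Sigma_{-i}$, breaking ties
uniformly. Each $\xi(a)$ has density $\varphi$, and all draws are
independent across profiles, players, and periods. We call $\varphi$
\emph{long-tailed} if for every $\delta>0$ there is a $C$ such that
\[
\varphi(x+y)\le Ce^{\delta|y|}\varphi(x)\quad\text{for all }x,y.
\]
\end{definition}

A long-tailed density is positive everywhere. Examples include the Cauchy
and Student densities, and the densities proportional to
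$e^{-|x|^\alpha}$ with $0<\alpha<1$, each at any scale.

Noisy play turns out to perform iterated deletion in an order of its own.
For restrictions $A\subseteq B$, write $B\to A$ if, for each $i$, every
strategy in $B_i$ is very weakly dominated on $B_{-i}$ by a mixture on
$A_i$. A restriction $Z$ is a \emph{full reduction} if
$\Sigma\to\cdots\to Z$ and $\Adm(Z)=Z$.

\begin{theorem}\label{thm:noise}
Consider noisy play with a long-tailed density in any finite game. Almost
surely, the support of every limit point of the empirical distributions
$N_t/t$ on $\Sigma$ is a full reduction.
\end{theorem}

\begin{proof}
Let $P_i(S\mid w)$ be the probability that player $i$ chooses a strategy
in $S\subseteq\Sigma_i$ when his weights are $w$. It is unchanged by
rescaling $w$. The logarithms $y(a)$ of the perturbed weights have joint
density $\prod_a\varphi(y(a)-\log w(a))$. Comparing these densities shows
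that, for each $\delta>0$, there is a $C_\delta$ with
\begin{equation}\label{eq:shift}
P_i(S\mid w)\le C_\delta\,e^{\delta\rho(w,w')}P_i(S\mid w')
\quad\text{for all }S,w,w'.
\end{equation}
Taking $\delta=1/(2n)$, we see that
$G_\sigma(q)=\prod_iP_i(\sigma_i\mid q_{-i})$ is tempered and that
Lemma~\ref{lem:track} applies. For $s\in\Sigma_i$, put
$p_t(s)=P_i(s\mid w_{i,t})$. The lemma gives, almost surely,
\begin{equation}\label{eq:prod}
\frac{1+N_t(\sigma)}t\asymp\frac1t+\prod_jp_t(\sigma_j),
\qquad
\frac{w_{i,t}(\sigma_{-i})}t\asymp\frac1t+\prod_{j\ne i}p_t(\sigma_j).
\end{equation}

Fix such a path and a sequence of times along which $N_t/t\to\pi$. From
now on, $t$ runs through this sequence. Passing to a subsequence, we may
assume that every $p_t(s)$ converges. Let $Z_i$ be the set of strategies
of $i$ for which the limit is positive. By (\ref{eq:prod}), $\pi$ has
support $Z=\prod_iZ_i$. Passing to a further subsequence, we may list the
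remaining strategies of all the players as $\tau_1,\ldots,\tau_m$ so that
\[
p_t(\tau_1)\le\cdots\le p_t(\tau_m)\le p_t(s)
\quad\text{for all }s\in\textstyle\bigcup_iZ_i.
\]
Let $Y^k$ be the result of deleting $\tau_1,\ldots,\tau_k$ from $\Sigma$.
Then $Y^0=\Sigma$ and $Y^m=Z$. We show that $Y^{k-1}\to Y^k$.

Suppose that $\tau_k$ belongs to player $i$. Put $Y=Y^{k-1}$ and
$S=\Sigma_i\setminus Y^k_i$. By the minimax theorem, it suffices to show
that every belief on $Y_{-i}$ has a best response in $Y_i^k$. Suppose
instead that some belief $\nu$ on $Y_{-i}$ lies in the set $U$ of beliefs
all of whose best responses are in $S$. Since $U$ is open, we may assume
that the support of $\nu$ is exactly $Y_{-i}$.

Let $\eta_t=\max\{p_t(\tau_k),1/t\}$, which tends to $0$, and let
$w=w_{i,t}/t$. By (\ref{eq:prod}), we have
$\eta_t^{n-1}\lesssim w(a)\lesssim1$ for $a\in Y_{-i}$, and $w(a)\to0$ for
all other $a$. Let $w'$ agree with $\nu$ on $Y_{-i}$ and with $w$
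elsewhere. Then
\[
\rho(w,w')\le(n-1)\log(1/\eta_t)+O(1)
\qquad\text{and}\qquad w'\to\nu.
\]
Since $U$ is open, there is a $\gamma>0$ such that, for large $t$, the
belief given by $w'e^\xi$ lies in $U$ whenever $|\xi(a)|\le\gamma$ for all
$a$. This event has a fixed positive probability, so $P_i(S\mid w')$ is
bounded away from $0$. By (\ref{eq:shift}) with $\delta=1/n$,
\[
P_i(S\mid w)\gtrsim\eta_t^{(n-1)/n}
\]
for large $t$. But the ordering of the strategies gives
$P_i(S\mid w)\le|S|\,\eta_t$. Since $\eta_t\to0$, this is a contradiction.

It remains to show that $\Adm(Z)=Z$. Suppose that $s\in Z_i$ is weakly
dominated on $Z_{-i}$. For each fixed $\xi$, the weights
$w_{i,t}e^\xi/t$ converge to $\pi_{-i}e^\xi$, whose support is exactly
$Z_{-i}$. Against this limit, $s$ is strictly worse than the dominating
mixture. So $s$ is not a best response to $w_{i,t}e^\xi$ for large $t$. By
dominated convergence, $p_t(s)\to0$, contrary to $s\in Z_i$.
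\end{proof}

\section{Generic Games and Light Tails}\label{sec:generic}

\subsection{Generic Games}

Different orders of deletion can give different results. We now show that,
for generic utilities, the order chosen by noisy play gives the same
outcomes as iterated admissibility. Genericity refers to utilities over
outcomes, so the payoff ties that come from the rules of the game are
retained.

A \emph{game form} consists of finite strategy sets, a finite set
$\mathcal O$, and a map $z$ from $\Sigma$ to distributions on
$\mathcal O$, of one of the following two kinds:
\begin{itemize}
\item[(i)] every $z(\sigma)$ is a point mass, and $z$ is otherwise
arbitrary;
\item[(ii)] $\Sigma$ is the set of pure profiles of a finite extensive
form, possibly with chance moves, $\mathcal O$ is its set of terminal
nodes, and $z(\sigma)$ is the distribution induced by $\sigma$.
\end{itemize}
We call $z(\sigma)$ the \emph{outcome} of $\sigma$. Persistence and
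vanishing of outcomes are defined by counting occurrences, as before.
Functions $v_i:\mathcal O\to\mathbb R$ define a game by
$u_i(\sigma)=\sum_oz(\sigma)(o)\,v_i(o)$. Let $\mathbb K$ be the field
generated by the numbers $z(\sigma)(o)$. The utilities are \emph{generic}
if, for each $i$, the numbers $v_i(o)$, $o\in\mathcal O$, are algebraically
independent over $\mathbb K$. Since $\mathbb K$ is countable,
Lebesgue-almost all utilities are generic.

\begin{theorem}\label{thm:generic}
Consider noisy play with a long-tailed density in a game form with generic
utilities. Almost surely, for every outcome the following are equivalent:
\begin{itemize}
\item[(a)] it is the outcome of a profile of iteratively admissible
strategies;
\item[(b)] it persists;
\item[(c)] it does not vanish.
\end{itemize}
\end{theorem}

\begin{proof}
We need an order-independence property of the kind established by Marx and
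Swinkels \cite{MS}. The next two lemmas prove the version that we use. Say
that $s,s'\in B_i$ are \emph{twins in $B$} if $z(s,a)=z(s',a)$ for all
$a\in B_{-i}$.

\begin{lemma}\label{lem:twins}
Assume generic utilities. Suppose that $s\in B_i$ is admissible in $B$ and
is very weakly dominated on $B_{-i}$ by a mixture $\lambda$ on $B_i$. Then
every strategy in the support of $\lambda$ is a twin of $s$ in $B$.
\end{lemma}

\begin{proof}
Below, $\tau$ ranges over the support of $\lambda$ and $a$ over $B_{-i}$.
Since $s$ is admissible,
\begin{equation}\label{eq:mix}
\sum_\tau\lambda(\tau)u_i(\tau,a)=u_i(s,a)\quad\text{for all }a.
\end{equation}
By Proposition~\ref{pro:pearce}, $s$ is optimal within $B_i$ against a
belief $\mu$ with support $B_{-i}$. By (\ref{eq:mix}),
$u_i(\tau,\mu)=u_i(s,\mu)$ for every $\tau$.

Fix $o\in\mathcal O$, and consider the field generated over $\mathbb K$ by
the values of $v_i$ and of $\lambda$. It has a derivation $\partial$ that
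vanishes on $\mathbb K$, with $\partial v_i(o)=1$ and $\partial v_i(o')=0$
for $o'\ne o$. To obtain it, extend the values of $v_i$ to a transcendence
basis and take the partial derivative with respect to $v_i(o)$. In
characteristic $0$, derivations extend to algebraic extensions
\cite[Chapter VIII]{Lang}.

Apply $\partial$ to (\ref{eq:mix}), multiply by $\mu(a)$, and sum over
$a$. The terms involving $\partial\lambda(\tau)$ add up to
$u_i(s,\mu)\,\partial\bigl(\sum_\tau\lambda(\tau)\bigr)=0$. Since $o$ was
arbitrary, the other terms give an equality of distributions on
$\mathcal O$:
\begin{equation}\label{eq:dist}
\sum_a\sum_\tau\mu(a)\lambda(\tau)\,z(\tau,a)=\sum_a\mu(a)\,z(s,a).
\end{equation}

In case (i), take the expectation of $v_i^2$ under both sides of
(\ref{eq:dist}). Together with (\ref{eq:mix}), this gives
\[
\sum_a\sum_\tau\mu(a)\lambda(\tau)\bigl(u_i(\tau,a)-u_i(s,a)\bigr)^2=0.
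\]
Since $v_i$ is injective, $z(\tau,a)=z(s,a)$ for all $\tau$ and $a$.

In case (ii), (\ref{eq:dist}) shows that every terminal node with positive
probability under $(\tau,a)$ also has positive probability under some
$(s,a')$. So $s$ and $\tau$ agree at every move of $i$ that $(\tau,a)$
reaches with positive probability. Hence $z(\tau,a)=z(s,a)$.
\end{proof}

\begin{lemma}\label{lem:order}
Assume generic utilities. If $B\to A$, then $z(\IA(A))=z(\IA(B))$.
\end{lemma}

\begin{proof}
We use induction on $|B|$, and may assume that $A\ne B$. Let $W=\Adm(B)$
and $V_i=W_i\cap A_i$. By Lemma~\ref{lem:twins}, every strategy in $W_i$
has a twin in $A_i$. The twin is also admissible in $B$, so it lies in
$V_i$. Choose maps $f_i:W_i\to V_i$ that send each strategy to a twin and
fix $V_i$. Changing one coordinate at a time shows that
$z(f(\sigma))=z(\sigma)$ for all $\sigma\in W$. Thus $W$ is $V$ with some
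strategies duplicated, and induction on $k$ gives
$\Adm^k(W)=f^{-1}(\Adm^k(V))$. Hence
\[
z(\IA(V))=z(\IA(W))=z(\IA(B)).
\]
By (F1), every strategy in $A_i$ is very weakly dominated on $B_{-i}$ by a
mixture on $W_i$, and so by a mixture on $V_i$. In particular, $A\to V$.
Since $|A|<|B|$, the induction hypothesis gives $z(\IA(V))=z(\IA(A))$.
\end{proof}

By Lemma~\ref{lem:order}, every full reduction $Z$ has
$z(Z)=z(\IA(Z))=z(X^\infty)$. So, by Theorem~\ref{thm:noise}, almost
surely every limit point of $N_t/t$ gives positive probability to exactly
the outcomes in $z(X^\infty)$. By compactness, the lower and upper limits
of an outcome's frequency are both attained at such limit points. Hence
(a) implies (b), and (c) implies (a). That (b) implies (c) is immediate.
\end{proof}

In particular, under the hypotheses of the theorem, whenever iterated
admissibility selects a single outcome, the frequency of that outcome
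tends to $1$ almost surely. This covers the backward induction outcome of
every generic game of perfect information, however often each player
moves. Indeed, backward induction deletes very weakly dominated
strategies, one node at a time, until a single profile remains. That
profile is therefore a full reduction.

\subsection{Light Tails}

The hypothesis on the noise cannot be weakened to full support. It is not
enough that every belief be possible; distant beliefs must also not be too
unlikely.

\begin{theorem}\label{thm:light}
Suppose that $\varphi$ is positive everywhere and
$\int e^{\theta|x|}\varphi(x)\,dx<\infty$ for some $\theta>0$. Then there
is a three-player game form with a nonempty open set of utilities for
which, with positive probability, some outcome in $z(X^\infty)$ never
occurs in noisy play with density $\varphi$.
\end{theorem}

\begin{proof}
Fix an integer $m\ge16$ with $m>32/\theta$. Players $1$ and $2$ each have
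strategies $\sa_1,\ldots,\sa_m,\sbb_1,\ldots,\sbb_m$, and the outcome is
the pair that they choose. Player $3$ has $m$ strategies, which do not
affect the outcome, so he always randomizes uniformly. Listing a player's
own strategy first, let the payoffs of players $1$ and $2$ differ by less
than $1/(4m)$ from
\[
u(\sa_k,\sa_l)=m,\quad u(\sa_k,\sbb_l)=m\,\mathbf 1_{k=l},\quad
u(\sbb_k,\sa_l)=0,\quad u(\sbb_k,\sbb_l)=2+\mathbf 1_{k=l}.
\]
The strategy $\sbb_k$ is the unique best response to a belief that gives
probability $2/(m+1)$ to $\sbb_k$ and $1/(m+1)$ to each other $\sbb_l$. By
induction on the rounds, all the $\sbb$ strategies are iteratively
admissible.

Suppose that some $\sbb_k$ is a best response to $\mu$. Comparing it with
each $\sa_l$ shows that $\mu(\sbb_l)\le4/m$ for every $l$, and that the
$\sa$ strategies have total probability at most $4/m\le1/4$. The
strategies $\sbb_l$ with $\mu(\sbb_l)<1/(2m)$ have total probability less
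than $1/2$. So at least $m/16$ of the $\sbb_l$ have probability at least
$1/(2m)$. Allowing for player $3$, at least $m/16$ opponent profiles
containing a $\sbb$ have probability at least $1/(2m^2)$.

Let $p_t$ be the conditional probability that some $\sbb$ is played in
period $t+1$. Since $\varphi$ is positive, $p_t<1$. Let $Q$ be the law of
the process in which each period's profile is drawn conditional on no
$\sbb$ being played in that period. Then
\[
\Pr(\text{no $\sbb$ is ever played})=E_Q\prod_{t\ge0}(1-p_t),
\]
so it suffices to show that $\sum_tp_t<\infty$ almost surely under $Q$.

Under $Q$, player $3$'s choice is still uniform and independent of the past
and of the other current choices. Consider player $i\in\{1,2\}$. By time
$t$, his rival has played some $\sa_k$ at least $t/m$ times. By the strong
law for bounded martingale differences, for large $t$ each of the $m$
opponent profiles containing this $\sa_k$ has weight at least $t/(2m^2)$.
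The profiles containing a $\sbb$ keep their initial weights.

So if $i$ chooses a $\sbb$, there are $m$ profiles $a$ and at least $m/16$
profiles $b$ such that $\xi(b)-\xi(a)\ge\log t-O(1)$ for every such pair.
Either all these $\xi(a)$ are at most $-\frac12\log t+O(1)$, or all these
$\xi(b)$ are at least $\frac12\log t-O(1)$. In both cases, at least $m/16$
of the noise terms have absolute value at least $\frac12\log t-O(1)$.
Markov's inequality, independence, and a union bound give
$p_t=O(t^{-\theta m/32})$, which is summable.
\end{proof}

\begin{corollary}
Let $\varphi(x)$ be proportional to $e^{-|x|^\alpha}$, where $\alpha>0$.
The following are equivalent:
\begin{itemize}
\item[(a)] $\alpha<1$;
\item[(b)] in noisy play with density $\varphi$ in every game form with
generic utilities, almost surely the outcomes in $z(X^\infty)$ persist and
all other outcomes vanish.
\end{itemize}
\end{corollary}

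\begin{proof}
If $\alpha<1$, then $\varphi$ is long-tailed and Theorem~\ref{thm:generic}
applies. If $\alpha\ge1$, then Theorem~\ref{thm:light} applies with
$\theta=1/2$, and every nonempty open set contains generic utilities.
\end{proof}

\end{document}
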